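\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\luk}{\L u\-ka\-sie\-wicz}
\newcommand{\LD}{\textrm{\L}_\Delta}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dd}{\,{\rm d}}

\begin{document}

\title[States of BL-algebras]{A probability theory for the logic of continuous t-norms: states, integral representation and coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We axiomatize the expected truth value of events of H\'ajek's logic BL, where a possible world is an evaluation in an arbitrary continuous t-norm. A state of a BL-algebra is defined as a normalized monotone lattice valuation subject to two continuity conditions, one on the strong conjunction and one on its residuum. We prove that the states of any countable BL-algebra are exactly the integrals of possible worlds with respect to Borel probability measures. The t-norm may vary with the world, and the measure need not be unique. One further linear inequality singles out the integrals of worlds whose t-norms are copulas. On countable free BL-algebras, that inequality and the lattice axioms characterize de Finetti coherence for such worlds. Finally, for every axiomatic extension of MTL with finite strong standard completeness, we give a finitary probability logic which is complete, for finite theories, with respect to finite probability spaces of worlds, each with its own t-norm.
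\end{abstract}

\maketitle

\section{Introduction}

H\'ajek's basic logic BL \cite{H98} is the logic of all continuous t-norms \cite{CEGT}. A model of BL consists of a continuous t-norm, which interprets the strong conjunction, and of an assignment of values in $[0,1]$ to the variables. If we are uncertain about the model, every formula becomes a random variable and has an expected truth value. This paper determines the laws that these expectations obey.

For two extensions of BL the corresponding laws are known. Mundici \cite{Mu95} introduced states of MV-algebras for \luk\ logic. Kroupa \cite{Kro} and Panti \cite{Pan} proved that they are the integrals of evaluations, and Mundici \cite{Mu06} related them to de Finetti's betting criterion. Aguzzoli, Gerla and Marra \cite{AGM} obtained analogous results for finitely generated free G\"odel algebras, which are finite. Bosbach states \cite{Geo} are defined on all BL-algebras, but they satisfy $s(\neg\neg f)=s(f)$, and so they exclude every G\"odel or product evaluation that is not two-valued.

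Flaminio, Godo and Ugolini \cite{FGU} proposed a notion of state for free product algebras, consisting of the axioms of a lattice valuation and a condition on double negation. They closed with two problems: to find a de Finetti criterion for product logic, and to axiomatize states of free BL-algebras. Their Theorem 4.8 asserts that every state in their sense is an integral of evaluations in the product t-norm. That assertion is not correct. Their axioms admit a map with $s(x)=1/2$ and $s(x\odot x)=1/16$, whereas every such integral satisfies $s(x\odot x)\geq s(x)^2$ (Example \ref{ex:FGU}).\footnote{The corrigendum \cite{FGUc} concerns a different claim, the closedness of the state space. We use no theorem of \cite{FGU}.} The offending map, however, is an evaluation in another continuous t-norm. This suggests that axioms of this kind belong with the semantics of BL, in which the t-norm is part of the possible world.

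We develop that suggestion. For a lattice valuation $s$ put $d(f,g)=s(f)-s(f\wedge g)$, the expected amount by which $f$ exceeds $g$. We call $s$ a {\em state} if, for all elements and sequences of elements,
\begin{itemize}
\item[(C)] $d(f_k,g_k)\longrightarrow 0$ implies $d(f_k\odot h_k,\ g_k\odot h_k)\longrightarrow 0$;
\item[(R)] $d(f\odot h_k,\ g)\longrightarrow 0$ implies $d(h_k,\ f\to g)\longrightarrow 0$.
\end{itemize}
Our results are the following.
\begin{enumerate}
\item On every countable BL-algebra, the states are exactly the integrals of evaluations in continuous t-norms (Theorem \ref{thm:main}). This covers the free algebras on at most countably many generators and all their quotients. The t-norms can be taken to be copulas exactly when $d(f\odot h,g\odot h)\leq d(f,g)$ holds identically.
\item A book on finitely many BL formulas is coherent for evaluations in associative copulas iff it extends to a lattice valuation satisfying that inequality (Theorem \ref{thm:deFinetti}).
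\item For finitely many formulas, (C) and (R) can be replaced by one finitary axiom. This holds for every axiomatic extension of the logic MTL of left-continuous t-norms that has finite strong standard completeness (Theorem \ref{thm:finite}). It gives each such logic, product logic included, a coherence criterion (Corollary \ref{cor:coherent}) and a finitary probability logic that is complete for finite theories (Theorem \ref{thm:logic}).
\end{enumerate}
These results answer the two problems of \cite{FGU} for the semantics in which the t-norm may vary from world to world. Except in the G\"odel case, they do not single out the integrals for one fixed t-norm, such as the one underlying the functional representation in \cite{AB}.

The first result cannot be obtained from the Riesz theorem, as in the MV case, because the evaluations do not form a compact space. A lattice valuation is always a measure on prime lattice filters, that is, on single thresholds of truth. The difficulty is to assemble thresholds into whole worlds, each with a continuous conjunction and the correct implication, while using up the given measure exactly. Axiom (C) provides the pieces, and axiom (R) turns out to be the marriage condition needed to fit them together.

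The use of lattice valuations comes from \cite{AGM,FGU}. Coherence for arbitrary sets of evaluations was studied by Paris \cite{Par} and by K\"uhr and Mundici \cite{KM}. Our treatment of chains is a variant of the analysis of Mostert and Shields \cite{MS}, and localization arguments like Lemma \ref{lem:patch} are familiar from valuations on function lattices, see e.g.\ \cite{TV}.

Section \ref{sec:pre} collects preliminaries. Section \ref{sec:states} introduces states and treats chains, and Section \ref{sec:integral} proves the integral representation. Section \ref{sec:books} deals with books and Section \ref{sec:logic} with the probability logic. Two technical proofs are given in the appendix.

\section{BL-algebras and lattice valuations}\label{sec:pre}

We refer to \cite{H98,Hand} for the algebraic facts recalled here and to \cite{KMP} for t-norms. An {\em MTL-algebra} is a bounded integral commutative residuated lattice $(A,\odot,\to,\wedge,\vee,0,1)$ satisfying $(f\to g)\vee(g\to f)=1$. It is a {\em BL-algebra} if moreover $f\odot(f\to g)=f\wedge g$. We write $fg$ for $f\odot g$ and always assume $0\neq1$. Every MTL-algebra is a subdirect product of chains. Hence its lattice is distributive, the product distributes over $\wedge$ and $\vee$, and the map $f\mapsto f^n$ preserves $\wedge$ and $\vee$.

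A {\em filter} is an upset that contains $1$ and is closed under products; equivalently, it contains $1$ and is closed under modus ponens. Filters correspond to congruences, with $f/F\leq g/F$ iff $f\to g\in F$. A proper filter $F$ is {\em prime} if $f\vee g\in F$ implies $f\in F$ or $g\in F$, or equivalently if $A/F$ is a chain. Filters of the lattice reduct will always be called {\em lattice filters}.

A left-continuous t-norm $*$ and its residuum define an MTL-chain $[0,1]_*$, which is a BL-chain iff $*$ is continuous. The idempotents of a continuous t-norm form a closed set, and we call the closures of the complementary intervals its {\em components}. The t-norm is the {\em ordinal sum} of its components: it equals $\min$ on pairs that do not lie in a common component. Each component is isomorphic to the \luk\ or the product t-norm \cite{MS}, and every ordinal sum of continuous t-norms is a continuous t-norm. For $y<x$, the residuum $x\to y$ is computed in the component containing $x$ and $y$ if there is one, and equals $y$ otherwise.

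A t-norm is a {\em copula} iff it is $1$-Lipschitz in each variable \cite[Chapter 9]{KMP}. The \luk, G\"odel and product t-norms are copulas, and so are ordinal sums of affinely rescaled copulas.

\begin{definition}
A {\em standard evaluation} of a BL-algebra $A$ is a map $w:A\to[0,1]$ that is a homomorphism into $[0,1]_*$ for some continuous t-norm $*$. It is a {\em copula evaluation} if $*$ can be chosen to be a copula. We denote by $\W(A)$ and $\W_c(A)$ the corresponding subspaces of $[0,1]^A$.
\end{definition}

\begin{definition}
A {\em lattice valuation} (cf.\ \cite{Bir}) of an MTL-algebra $A$ is a map $s:A\to[0,1]$ such that
\begin{itemize}
\item[S1.] $s(0)=0$ and $s(1)=1$;
\item[S2.] $s(f\wedge g)+s(f\vee g)=s(f)+s(g)$;
\item[S3.] $f\leq g$ implies $s(f)\leq s(g)$.
\end{itemize}
It is {\em faithful} if $f<g$ implies $s(f)<s(g)$. We put $d_s(f,g)=s(f)-s(f\wedge g)$ and omit the subscript when possible.
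\end{definition}

Let $A$ be countable. The set $X$ of its prime lattice filters and the subset $Y\subseteq X$ of its prime filters are closed in $\{0,1\}^A$, hence compact and metrizable. The sets $X_f=\{\p\in X\mid f\in\p\}$ generate the algebra of clopen subsets of $X$. By the classical extension theorem for valuations of distributive lattices (see \cite{HT}) and compactness, each lattice valuation $s$ determines a unique Borel probability measure $\mu$ on $X$ such that
\begin{equation}\label{eq:mu}
s(f)=\mu(X_f),\qquad\text{and hence}\qquad d(f,g)=\mu(X_f\setminus X_g).
\end{equation}
In particular $d$ satisfies the triangle inequality, increases with its first argument and decreases with its second.

\section{States of BL-algebras}\label{sec:states}

We now state the axioms of the introduction in their equivalent $\varepsilon$--$\delta$ form.

\begin{definition}\label{def:state}
A {\em state} of a BL-algebra $A$ is a lattice valuation $s$ such that:
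\begin{itemize}
\item[(C)] for every $\varepsilon>0$ there is $\delta>0$ such that, for all $f,g,h$, if $d(f,g)<\delta$ then $d(fh,gh)<\varepsilon$;
\item[(R)] for all $f,g$ and $\varepsilon>0$ there is $\delta>0$ such that, for all $h$, if $d(fh,g)<\delta$ then $d(h,f\to g)<\varepsilon$.
\end{itemize}
\end{definition}

We shall also consider two finitary conditions on a lattice valuation:
\begin{itemize}
\item[(Lip)] $d(fh,gh)\leq d(f,g)$;
\item[(Q)] $s(f\to g)=1$ iff $d(f,g)=0$.
\end{itemize}
Clearly (Lip) implies (C).

\begin{proposition}\label{prop:Q}
Every state satisfies {\rm (Q)}. A lattice valuation $s$ of an MTL-algebra $A$ satisfies {\rm (Q)} iff $F=\{f\mid s(f)=1\}$ is a filter and $s$ induces a faithful lattice valuation of $A/F$.
\end{proposition}
\begin{proof}
Let $s$ be a state. If $d(f,g)=0$, then (R) with $h=1$ gives $s(f\to g)=1$. If $d(1,f\to g)=0$, then (C) gives $d(f,f(f\to g))=0$, that is, $d(f,g)=0$.

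Now assume (Q). If $f,f\to g\in F$, then $s(g)\geq s(f\wedge g)=s(f)=1$, so $F$ is a filter. By (Q), $f/F\leq g/F$ iff $s(f)=s(f\wedge g)$. Thus $s$ is constant on congruence classes, and $g/F<f/F$ implies $s(g)=s(f\wedge g)<s(f)$. Conversely, if $s$ induces a faithful valuation of $A/F$, both sides of (Q) say that $f/F\leq g/F$.
\end{proof}

\begin{proposition}\label{prop:sound}
Let $\nu$ be a Borel probability measure on $\W(A)$. Then $s(f)=\int w(f)\dd\nu(w)$ is a state. If $\nu$ is carried by $\W_c(A)$, then $s$ satisfies {\rm (Lip)}.
\end{proposition}
\begin{proof}
S1--S3 are clear, and $d(f,g)=\int (w(f)-w(g))^+\dd\nu$. This proves the last claim. It suffices to verify the sequential forms of (C) and (R) along some subsequence of any given sequence, so we may assume that the integrands in their hypotheses tend to $0$ almost everywhere. Fix such a $w$, with t-norm $*$.

For (C), $(w(f_k)-w(g_k))^+\longrightarrow0$ implies $(w(f_kh_k)-w(g_kh_k))^+\longrightarrow0$, since $*$ is monotone and uniformly continuous. For (R), every limit point $y$ of $w(h_k)$ satisfies $w(f)*y\leq w(g)$, so $y\leq w(f\to g)$. Hence $(w(h_k)-w(f\to g))^+\longrightarrow0$. Dominated convergence finishes both cases.
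\end{proof}

Thus Mundici's states, the G\"odel states of \cite{AGM} and the integrals of product functions are all states, and they satisfy (Lip).

\begin{example}\label{ex:FGU}
Let $s$ be the evaluation of the free product algebra on one generator $x$ that sends $x$ to $1/2$ in the strict t-norm with additive generator $\sqrt{-\log_2 y}$. Explicitly, for $k\geq1$,
$$
s(\neg x)=0,\qquad s(\neg\neg x)=1,\qquad s(x^k)=s(x^k\vee\neg x)=2^{-k^2}.
$$
It satisfies S1--S3, and $s(f)=0$ implies $s(\neg\neg f)=0$. These are the axioms of \cite{FGU}. If $s$ were the integral of product functions for a probability measure on $[0,1]$, the integral of $(x-\frac12)^2$ would be $\frac1{16}-\frac12+\frac14<0$. The step of \cite{FGU} that fails here is the monotonicity of the linear extension of a state, claimed in its Proposition 4.1.
\end{example}

\begin{example}\label{ex:indep}
Axioms (C) and (R) are independent, even for faithful valuations.

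(1) On the \luk\ chain $\mathbb{Q}\cap[0,1]$, fix an irrational $\alpha\in(0,1)$ and put $s(q)=q/2$ for $q<\alpha$ and $s(q)=(1+q)/2$ for $q>\alpha$. Then (R) holds, because $d(p,q)\geq(p-q)^+/2$ and $s$ is continuous at every rational. But (C) fails for $f_k=1$, $g_k=1-1/k$ and $h_k\in(\alpha,\alpha+1/k)$.

(2) Every lattice valuation of a G\"odel algebra satisfies (Lip), since there $fh=f\wedge h$. Consider the G\"odel algebra of locally constant functions from the Cantor space to $\{0,\frac12,1\}$. Let $\lambda$ be the coin-tossing measure and $z$ a point. Put $s(f)=\frac12\int f\dd\lambda$ if $f(z)<1$, and $s(f)=\frac12\int f\dd\lambda+\frac12$ if $f(z)=1$. Then (R) fails for $f=\frac12$, $g=0$ and the characteristic functions $h_k$ of clopen sets shrinking to $z$.
\end{example}

\subsection{States of BL-chains}

For chains, uniform continuity is the only obstruction to the existence of a t-norm. The point of the next lemma is that the numerical values are prescribed.

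\begin{lemma}\label{lem:chain}
Let $C$ be a BL-chain whose universe is a subset of $[0,1]$, with the usual order and bounds $0$ and $1$. If its product is uniformly continuous, then $C$ is a subalgebra of $[0,1]_*$ for some continuous t-norm $*$. If the product is $1$-Lipschitz in each variable, then $*$ can be chosen to be a copula.
\end{lemma}
\begin{proof}
See Appendix \ref{sec:proofs}.
\end{proof}

\begin{proposition}\label{prop:worlds}
Let $w$ be a lattice valuation of a BL-algebra $A$ satisfying {\rm (C)}. Suppose that, for some prime filter $F$,
$$
d_w(f,g)=0\quad\text{iff}\quad f\to g\in F.
$$
Then $w\in\W(A)$. If $w$ satisfies {\rm (Lip)}, then $w\in\W_c(A)$.
\end{proposition}
\begin{proof}
As in Proposition \ref{prop:Q}, $w$ induces an order embedding of the chain $A/F$ into $[0,1]$, and $d_w(f,g)=(w(f)-w(g))^+$. Transport the operations of $A/F$ to $w(A)$. Then (C) says that the product is uniformly continuous, and (Lip) that it is $1$-Lipschitz in each variable. Apply Lemma \ref{lem:chain}.
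\end{proof}

By Propositions \ref{prop:Q}, \ref{prop:sound} and \ref{prop:worlds}, $\W(A)$ is the set of states that preserve $\wedge$, and $\W_c(A)$ consists of those that also satisfy (Lip). For countable $A$, both are therefore Borel subsets of $[0,1]^A$.

\section{Integral representation}\label{sec:integral}

The proof has three steps. We first decompose a state into valuations $s_F$ indexed by prime filters, and show that almost all of them inherit (C). A single $s_F$ sees only the top of the chain $A/F$, so it is usually not an evaluation. We then use (R) to attach to $F$ random filters $G\supseteq F$ whose valuations separate the rest of $A/F$. Finally we choose weights so that each $s_G$ is used with its correct total mass.

Up to and including Lemma \ref{lem:kernel}, $A$ is a countable BL-algebra, $s$ is a lattice valuation satisfying (C), and $\mu$ is given by \eqref{eq:mu}. For $\p\in X$ put
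$$
K(\p)=\{f\in A\mid f^n\in\p\text{ for all }n\}.
$$
This is a filter, because $(fg)^n\geq f^{2n}\wedge g^{2n}$, and it is the largest filter contained in $\p$. It is prime, because $(f\vee g)^n=f^n\vee g^n$. The map $K:X\to Y$ is Borel.

Call $\p$ {\em regular} if $fg\in\p$ whenever $f\in K(\p)$ and $g\in\p$. A regular $\p$ is the preimage of an upset of the chain $A/K(\p)$. Each $F\in Y$ is regular, with $K(F)=F$.

\begin{lemma}\label{lem:regular}
$\mu$-almost every $\p\in X$ is regular.
\end{lemma}
\begin{proof}
Fix $f$ and $g$. The sequence $s(f^n)$ converges, so $d(f^n,f^{n+1})\longrightarrow0$. For $h_n=f^n\to g$ we have $f^nh_n=f^n\wedge g$ and $f^{n+1}h_n\leq fg$. Hence (C) gives $d(f^n\wedge g,fg)\longrightarrow0$. The set of $\p$ with $f\in K(\p)$, $g\in\p$ and $fg\notin\p$ is contained in $X_{f^n\wedge g}\setminus X_{fg}$ for every $n$, so it is null. There are only countably many pairs $(f,g)$.
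\end{proof}

Let $\kappa$ be the image of $\mu$ under $K$. By the disintegration theorem \cite{Kal}, $\mu=\int\mu_F\dd\kappa(F)$ for a Borel family of probability measures $\mu_F$, almost all of which are carried by the regular points of $K^{-1}(F)$. On the exceptional null set we redefine $\mu_F$ to be the Dirac measure $\delta_F$. Put $s_F(f)=\mu_F(X_f)$ and $d_F=d_{s_F}$. Each $s_F$ is a lattice valuation, $s=\int s_F\dd\kappa$, and
\begin{equation}\label{eq:fibre}
d_F(f,g)=0\ \text{ if } f\to g\in F,\qquad\quad \lim_n s_F(a^n)=0\ \text{ if } a\notin F.
\end{equation}

For $Z\subseteq Y$, let $\up Z$ be the set of prime filters containing some member of $Z$. Inclusion is a closed relation on $Y$, so $\up Z$ is compact when $Z$ is.

\begin{lemma}\label{lem:compact}
Let $Z\subseteq Y$ be compact and nonempty. There is a decreasing sequence $e_k$ in the filter $\bigcap Z$ such that $\bigcap_kX_{e_k}=K^{-1}(\up Z)$.
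\end{lemma}
\begin{proof}
Enumerate $\bigcap Z$ and let $e_k$ be the meet of the first $k$ terms. Then $\p$ contains every $e_k$ iff $\bigcap Z\subseteq K(\p)$. This holds if $K(\p)\in\up Z$. Otherwise, choose $a_F\in F\setminus K(\p)$ for each $F\in Z$. Finitely many of the open sets $X_{a_F}$ cover $Z$. The join of the corresponding elements lies in $\bigcap Z$ but not in the prime filter $K(\p)$.
\end{proof}

For $x\in A$, consider the Borel set
$$
Y_x=\{F\in Y\mid x\notin F,\text{ and for each }a\notin F\text{ there is }n\text{ with }a^n\to x\in F\}.
$$
Every filter that properly contains a member of $Y_x$ contains $x$. This allows us to glue elements chosen on different parts of $Y_x$.

\begin{lemma}\label{lem:patch}
Let $Z_1,\dots,Z_m$ be disjoint nonempty compact subsets of $Y_x$, and let $f_i,g_i,h_i\in A$ for $i\leq m$. There are sequences $f^{(k)},g^{(k)},h^{(k)}$ in $A$ such that
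\begin{align*}
d(f^{(k)},g^{(k)})&\longrightarrow\sum_{i}\int_{Z_i}d_F(f_i,g_i)\dd\kappa(F),\\
d(f^{(k)}h^{(k)},g^{(k)}h^{(k)})&\longrightarrow\sum_{i}\int_{Z_i}d_F(f_ih_i,g_ih_i)\dd\kappa(F).
\end{align*}
\end{lemma}
\begin{proof}
Let $(e_{i,k})_k$ be given by Lemma \ref{lem:compact} for $Z_i$. Put
$$
f^{(k)}=x^k\vee\bigvee_{i\leq m}(e_{i,k}\wedge f_i),
$$
and define $g^{(k)}$ and $h^{(k)}$ in the same way. Fix a regular $\p$. We determine, for large $k$, which of the four elements $f^{(k)}$, $g^{(k)}$, $f^{(k)}h^{(k)}$, $g^{(k)}h^{(k)}$ belong to $\p$.

If $x\in K(\p)$, all four do, since they lie above $x^{2k}$. Suppose that $x\notin K(\p)$. Then $x^k\notin\p$ for large $k$. Moreover $K(\p)\in\up Z_i$ iff $K(\p)\in Z_i$, so $e_{i,k}\notin\p$ for large $k$ unless $K(\p)\in Z_i$. Hence, if $K(\p)$ lies in no $Z_i$, eventually none of the four elements belongs to $\p$.

It remains to consider $K(\p)\in Z_j$. Put $r=x^k\vee\bigvee_{i\neq j}e_{i,k}$. For large $k$ we have $r\notin\p$, while $e_{j,k}\in K(\p)$ and
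$$
e_{j,k}f_j\leq f^{(k)}\leq f_j\vee r,\qquad e_{j,k}^2f_jh_j\leq f^{(k)}h^{(k)}\leq f_jh_j\vee r.
$$
Since $\p$ is regular and prime, $f^{(k)}\in\p$ iff $f_j\in\p$, and $f^{(k)}h^{(k)}\in\p$ iff $f_jh_j\in\p$. The same holds for $g$. Both limits now follow from \eqref{eq:mu}, Lemma \ref{lem:regular} and dominated convergence.
\end{proof}

\begin{proposition}\label{prop:fibres}
For $\kappa$-almost every $F$, the valuation $s_F$ satisfies {\rm (C)}. If $s$ satisfies {\rm (Lip)}, so does almost every $s_F$.
\end{proposition}
\begin{proof}
Suppose that $\p$ is regular, $K(\p)=F$ and $x\in\p\setminus F$. For each $a\notin F$, some $a^n$ lies outside $\p$, and then $a^n/F<x/F$. Thus $F\in Y_x$. Consequently, if $F$ lies in no $Y_x$, then $\mu_F=\delta_F$ and $s_F$ is the characteristic function of $F$. This function satisfies (Lip), since $fh\in F$ and $gh\notin F$ imply $f\in F$ and $g\notin F$. As $A$ is countable, it now suffices to work in one $Y_x$.

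Suppose that (C) fails on a subset of $Y_x$ of positive measure. Then there are $\eta>0$ and a Borel set $Z\subseteq Y_x$ with $\kappa(Z)>0$ such that, for every $F\in Z$ and every $\delta>0$, some triple $(f,g,h)$ satisfies
$$
d_F(f,g)<\delta\quad\text{and}\quad d_F(fh,gh)>\eta.
$$
Fix $\delta$, enumerate $A^3$, and partition $Z$ according to the first triple that works. By inner regularity, finitely many cells contain compact sets $Z_1,\dots,Z_m$ of total measure greater than $\kappa(Z)/2$. Lemma \ref{lem:patch} gives $f,g,h\in A$ with $d(f,g)<\delta$ and $d(fh,gh)>\eta\kappa(Z)/2$. Since $\delta$ was arbitrary, this contradicts (C) for $s$.

If (Lip) fails on a subset of $Y_x$ of positive measure, one triple witnesses the failure on a compact set of positive measure. Lemma \ref{lem:patch} with $m=1$ shows that (Lip) fails for $s$.
\end{proof}

We turn to the second step. For $f,g\in A$ put
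$$
U_{f,g}=\{F\in Y\mid f\to g\notin F\},\qquad T_{f,g}=\{G\in Y\mid d_G(f,g)>0\}.
$$
An evaluation with kernel in $U_{f,g}$ must give $f$ a larger value than $g$, and the valuations indexed by $T_{f,g}$ are those that can supply the difference. The next lemma is the marriage condition.

\begin{lemma}\label{lem:hall}
Let $s$ be a state. If $Z\subseteq U_{f,g}$ is compact and $\kappa(Z)>0$, then $\kappa(T_{f,g}\cap\up Z)>0$.
\end{lemma}
\begin{proof}
Suppose not, and take $e_k$ from Lemma \ref{lem:compact}. Then
$$
d(fe_k,g)\leq d(f\wedge e_k,g)\longrightarrow\int_{\up Z}d_G(f,g)\dd\kappa(G)=0.
$$
Put $b=f\to g$. By (R), $d(e_k,b)\longrightarrow0$. For each fixed $n$, the triangle inequality and (C) give
$$
d(e_k^n,b^n)\leq\sum_{i<n}d\bigl(e_k\cdot e_k^ib^{n-1-i},\ b\cdot e_k^ib^{n-1-i}\bigr)\longrightarrow0.
$$
Every $\p\in K^{-1}(Z)$ contains all the $e_k^n$. Hence almost every such $\p$ contains all the $b^n$, that is, $b\in K(\p)$. But $b$ belongs to no member of $Z$. Thus $\kappa(Z)=0$, a contradiction.
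\end{proof}

We use the following form of Strassen's theorem \cite[Theorem 11]{Str}. {\em Let $\alpha,\beta$ be Borel probability measures on a compact metric space $Y$, let $H\subseteq Y\times Y$ be closed and nonempty, and let $\theta\geq0$. If $\alpha(Z)\leq\beta(H[Z])+\theta$ for every closed $Z\subseteq Y$, then some probability measure $\gamma$ on $Y\times Y$ with marginals $\alpha$ and $\beta$ satisfies $\gamma(H)\geq1-\theta$.} Here $H[Z]$ is the image of $Z$ under the relation $H$.

\begin{lemma}\label{lem:kernel}
Let $s$ be a state and $f,g\in A$. There is a Markov kernel $\pi$ from $Y$ to $Y$ such that:
\begin{itemize}
\item[(i)] for $\kappa$-almost every $F$, the measure $\pi(F,\cdot)$ is carried by $\up\{F\}$;
\item[(ii)] for $\kappa$-almost every $F\in U_{f,g}$, it is carried by $T_{f,g}$;
\item[(iii)] $\int\pi(F,\cdot)\dd\kappa(F)$ is absolutely continuous with respect to $\kappa$.
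\end{itemize}
\end{lemma}
\begin{proof}
Write $U=U_{f,g}$ and $T=T_{f,g}$, and let $H$ be the inclusion relation on $Y$. Let $\mathcal{G}$ be the set of finite measures carried by $H\cap(U\times T)$ whose two marginals are absolutely continuous with respect to $\kappa$.

We claim that, for each compact $Z_0\subseteq U$ of positive measure, some nonzero member of $\mathcal{G}$ is carried by $Z_0\times Y$. By Lemma \ref{lem:hall}, $\kappa(T)>0$. Let $\alpha$ and $\beta$ be the normalized restrictions of $\kappa$ to $Z_0$ and $T$, and put
$$
\theta=\sup\{\alpha(Z)-\beta(\up Z)\mid Z\subseteq Y\text{ closed}\}\in[0,1].
$$
If $\theta=1$, choose for $n\geq1$ closed sets $Z_n$ with $\alpha(Z_n)-\beta(\up Z_n)>1-2^{-n-1}$. The compact set $Z=\bigcap_{n\geq0}Z_n$ then has $\alpha(Z)\geq1/2$ and $\beta(\up Z)=0$, contrary to Lemma \ref{lem:hall}. So $\theta<1$. Strassen's theorem gives a coupling $\gamma$ with $\gamma(H)>0$, and its restriction to $H$ proves the claim.

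For $\gamma\in\mathcal{G}$, let $D_\gamma$ be the set where the density of its first marginal is positive. The set $\mathcal{G}$ is closed under countable sums with sufficiently small positive weights, so some $\gamma\in\mathcal{G}$ maximizes $\kappa(D_\gamma)$. By the claim and inner regularity, $\kappa(U\setminus D_\gamma)=0$. Thus the first marginal of $\gamma$ has the same null sets as the restriction of $\kappa$ to $U$.

Define $\pi(F,\cdot)$ for $F\in U$ by disintegrating $\gamma$ over its first marginal, and put $\pi(F,\cdot)=\delta_F$ for $F\notin U$. Then (i) and (ii) hold. If $\kappa(N)=0$, then $\gamma(Y\times N)=0$, so $\pi(F,N)=0$ for almost every $F\in U$. The same is clear outside $U$, and (iii) follows.
\end{proof}

\begin{theorem}[Integral representation]\label{thm:main}
Let $A$ be a countable BL-algebra. A map $s:A\to[0,1]$ is a state iff there is a Borel probability measure $\nu$ on $\W(A)$ such that
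$$
s(f)=\int_{\W(A)}w(f)\dd\nu(w)\qquad\text{for all }f\in A.
$$
Moreover, $\nu$ can be chosen to be carried by $\W_c(A)$ iff the state $s$ satisfies {\rm (Lip)}.
\end{theorem}
\begin{proof}
By Proposition \ref{prop:sound}, it remains to construct $\nu$ from a state $s$. Enumerate $A^2$ as $(f_j,g_j)_{j\geq1}$, and let $\pi_j$ be given by Lemma \ref{lem:kernel} for $(f_j,g_j)$. On $Y^{\mathbb N}$ consider the probability measure $\mathbf{P}$ under which the coordinate $F_0$ has law $\kappa$ and, given $F_0$, the coordinates $F_j$ with $j\geq 1$ are independent with laws $\pi_j(F_0,\cdot)$. By (iii), the law of $F_j$ has a Borel density $r_j:Y\to[0,\infty)$ with respect to $\kappa$. Define functions on $Y$ by
$$
c_j=\frac{2^{-j-1}}{1+r_j}\quad(j\geq1),\qquad c_0=1-\sum_{j\geq1}c_jr_j.
$$
They are all strictly positive, and $1/2\leq c_0\leq1$. Put
$$
m=\sum_{j\geq0}c_j(F_j)\in[\tfrac12,\tfrac32],\qquad w=\frac1m\sum_{j\geq0}c_j(F_j)\,s_{F_j}.
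$$
Thus $w$ is a random lattice valuation, and for each $f\in A$,
\begin{equation}\label{eq:mean}
\int m\,w(f)\dd\mathbf{P}=\int_Y\Bigl(c_0+\sum_{j\geq1}c_jr_j\Bigr)(F)\,s_F(f)\dd\kappa(F)=s(f).
\end{equation}

We check that $w$ almost surely satisfies the hypotheses of Proposition \ref{prop:worlds} for the prime filter $F_0$. By (iii) and Proposition \ref{prop:fibres}, almost surely every $s_{F_j}$ satisfies (C). The series
$$
d_w=\frac1m\sum_{j\geq0}c_j(F_j)\,d_{F_j}
$$
converges uniformly on $A^2$, so $w$ satisfies (C). In the same way, $w$ satisfies (Lip) almost surely if $s$ does. By (i), almost surely $F_0\subseteq F_j$ for all $j$. Hence, by \eqref{eq:fibre}, $f\to g\in F_0$ implies $d_w(f,g)=0$. By (ii), almost surely, for every $j\geq 1$ with $f_j\to g_j\notin F_0$ we have $d_{F_j}(f_j,g_j)>0$, and therefore $d_w(f_j,g_j)>0$.

So $w\in\W(A)$ almost surely, and $w\in\W_c(A)$ almost surely if $s$ satisfies (Lip). Taking $f=1$ in \eqref{eq:mean} shows that $m\dd\mathbf{P}$ is a probability measure. Its image under $w$ is the required $\nu$.
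\end{proof}

The measure is not unique in general. On the three-element G\"odel chain, the average of two distinct injective evaluations is again an evaluation.

For G\"odel algebras the t-norm need not vary, and we obtain an extension of the representation in \cite{AGM} to infinite algebras.

\begin{corollary}
A lattice valuation of a countable G\"odel algebra is an integral of homomorphisms into the standard G\"odel chain iff it satisfies {\rm (R)}.
\end{corollary}
\begin{proof}
Condition (C) is automatic by Example \ref{ex:indep}(2). The values of a standard evaluation of a G\"odel algebra are idempotent. On idempotents, every continuous t-norm and its residuum agree with the G\"odel operations.
\end{proof}

\section{Finite books and their coherence}\label{sec:books}

For finitely many events we can dispense with the divisibility law of BL. Let $\mathsf{L}$ be an axiomatic extension of MTL, and let $\T$ be a nonempty class of left-continuous t-norms, closed under conjugation by increasing bijections of $[0,1]$. We call $(\mathsf{L},\T)$ a {\em standard pair} if, for all finite sets of formulas $\Gamma\cup\{\varphi\}$, we have $\Gamma\vdash_{\mathsf L}\varphi$ iff every evaluation in a t-norm of $\T$ that gives value $1$ to $\Gamma$ gives value $1$ to $\varphi$.

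Every extension of MTL with finite strong standard completeness belongs to such a pair. Examples are MTL with all left-continuous t-norms \cite{JM}, BL with all continuous t-norms \cite{CEGT}, and \luk\ and product logic with the nilpotent and the strict t-norms respectively \cite{H98}.

In this section $(\mathsf{L},\T)$ is a standard pair and $A$ is the free $\mathsf{L}$-algebra on at most countably many generators. A {\em $\T$-evaluation} is a homomorphism $A\to[0,1]_*$ with $*\in\T$. A {\em book} is a map $\beta:E\to[0,1]$ with $E\subseteq A$ finite.

\begin{lemma}\label{lem:order}
Let $q$ be a homomorphism from $A$ into an $\mathsf{L}$-chain, and let $E\subseteq A$ be finite with $0,1\in E$. Let $\beta:E\to[0,1]$ preserve $0$ and $1$, and suppose that $\beta(f)\leq\beta(g)$ iff $q(f)\leq q(g)$. Then $\beta$ extends to a $\T$-evaluation.
\end{lemma}
\begin{proof}
Let $f,g$ range over $E$. Let $\Gamma$ consist of the $f\to g$ with $q(f)\leq q(g)$, and let $\varphi$ be the join of the $f\to g$ with $q(f)>q(g)$. Then $q$ shows that $\Gamma\nvdash_{\mathsf L}\varphi$. Hence some $\T$-evaluation $v$ orders $E$ exactly as $q$ does. Choose an increasing bijection $\eta$ of $[0,1]$ with $\eta(v(f))=\beta(f)$ on $E$. Then $\eta\circ v$ is an evaluation in the conjugate t-norm.
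\end{proof}

\begin{lemma}\label{lem:split}
Let $p:A\to B$ be a homomorphism of $\mathsf{L}$-algebras, $D$ a finite sublattice of $B$ containing $0$ and $1$, and $t:D\to[0,1]$ a strictly increasing map satisfying {\rm S1} and {\rm S2}. On every finite set $E\subseteq p^{-1}(D)$, the map $t\circ p$ agrees with a finite convex combination of $\T$-evaluations.
\end{lemma}
\begin{proof}
Let $J$ be the set of join-irreducible elements of $D$, and let $i^-$ be the lower cover of $i\in J$ in $D$. The numbers $\tau_i=t(i)-t(i^-)$ are positive, and $t(a)=\sum_{i\in J,\,i\leq a}\tau_i$ for every $a\in D$. For each $j\in J$ choose a homomorphism $q_j$ from $B$ onto a chain with $q_j(j)>q_j(j^-)$, and put
$$
J_j=\{i\in J\mid q_j(i)>q_j(i^-)\}.
$$
Let $n_i\geq1$ be the number of $j$ with $i\in J_j$, and put $t_j(a)=\sum_{i\in J_j,\,i\leq a}\tau_i/n_i$. Then $t=\sum_jt_j$.

For $i\in J_j$ and $a\in D$ we have $i\leq a$ iff $q_j(i)\leq q_j(a)$, because $i\not\leq a$ implies $i\wedge a\leq i^-$. Hence $q_j(a)\leq q_j(b)$ implies $t_j(a)\leq t_j(b)$. If $q_j(a)<q_j(b)$, take a minimal $i\in D$ with $i\leq b$ and $q_j(i)>q_j(a)$. This $i$ is join-irreducible, belongs to $J_j$ and is not below $a$. So $t_j(a)<t_j(b)$.

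By Lemma \ref{lem:order}, $(t_j\circ p)/t_j(1)$ agrees on $E$ with a $\T$-evaluation $w_j$. Thus $t\circ p=\sum_jt_j(1)w_j$ on $E$, and $\sum_jt_j(1)=1$.
\end{proof}

\begin{theorem}\label{thm:finite}
Let $(\mathsf{L},\T)$ be a standard pair. A book is the restriction of a finite convex combination of $\T$-evaluations iff it extends to a lattice valuation of $A$ satisfying {\rm (Q)}.
\end{theorem}
\begin{proof}
For a convex combination of evaluations $w_j$ with positive weights, both sides of (Q) say that $w_j(f)\leq w_j(g)$ for all $j$. Conversely, let $s$ extend the book and satisfy (Q). By Proposition \ref{prop:Q}, $s$ induces a faithful valuation of a quotient $B$ of $A$. The image of $E\cup\{0,1\}$ generates a finite sublattice of $B$, and Lemma \ref{lem:split} applies.
\end{proof}

\begin{remark}
Pull the two valuations of Example \ref{ex:indep} back to the free BL-algebra on countably infinitely many generators. They satisfy (Q) and are not states. By Theorem \ref{thm:finite}, each agrees with a state on every finite set. Hence neither (C) nor (R) can be replaced in Theorem \ref{thm:main} by a family of conditions each involving finitely many values of $s$.
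\end{remark}

A book $\beta$ is {\em coherent} for a set $\mathcal{V}$ of evaluations if no choice of real stakes $c_f$ forces a loss bounded away from zero, that is, if for all stakes
$$
\sup_{w\in\mathcal{V}}\ \sum_{f\in E}c_f\,(\beta(f)-w(f))\geq0.
$$
By the separation theorem, this says that $\beta$ lies in the closed convex hull of the restrictions to $E$ of the members of $\mathcal{V}$ (cf.\ \cite{Par,KM}).

\begin{corollary}\label{cor:coherent}
Let $(\mathsf{L},\T)$ be a standard pair. A book is coherent for the $\T$-evaluations iff it extends to a lattice valuation of $A$.
\end{corollary}
\begin{proof}
The lattice valuations form a compact convex set containing all evaluations, which gives necessity. Conversely, for each pair $f<g$ in $A$ choose a $\T$-evaluation that separates it. A countable convex combination $s_0$ of these, with positive weights, is faithful. For any lattice valuation $s$ and $0<\varepsilon<1$, the valuation $(1-\varepsilon)s+\varepsilon s_0$ is faithful and so satisfies (Q). Apply Theorem \ref{thm:finite} and let $\varepsilon$ tend to $0$.
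\end{proof}

In particular, the finite restrictions of the states of \cite{FGU} are coherent when the worlds range over all strict t-norms. For copulas, coherence also constrains the strong conjunction.

\begin{lemma}\label{lem:approx}
Let $A$ be a countable free BL-algebra and $F$ a prime filter. Let $t$ be a lattice valuation satisfying {\rm (Lip)}, such that $d_t(f,g)=0$ whenever $f\to g\in F$, and $t(a^n)\longrightarrow0$ whenever $a\notin F$. Then $t$ lies in the closure of $\W_c(A)$.
\end{lemma}
\begin{proof}
See Appendix \ref{sec:proofs}.
\end{proof}

\begin{theorem}\label{thm:deFinetti}
Let $A$ be a countable free BL-algebra. The closed convex hull of $\W_c(A)$ is the set of maps satisfying {\rm S1--S3} and {\rm (Lip)}. Hence a book is coherent for the copula evaluations iff it extends to such a map.
\end{theorem}
\begin{proof}
These maps form a compact convex set containing $\W_c(A)$. Let $s$ be one of them. It satisfies (C), so $s=\int s_F\dd\kappa$ as in Section \ref{sec:integral}. Proposition \ref{prop:fibres}, which does not use (R), shows that almost every $s_F$ satisfies (Lip). By \eqref{eq:fibre} and Lemma \ref{lem:approx}, almost every $s_F$ lies in the closure of $\W_c(A)$. Hence $s$ lies in its closed convex hull. The statement on books follows by restriction and compactness.
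\end{proof}

\section{A logic for the probability of t-norm based events}\label{sec:logic}

Fix a standard pair $(\mathsf{L},\T)$. We use the two-tiered language of \cite{HGE,FG07,FGU}. For each formula $\varphi$ of $\mathsf{L}$ there is an atomic modal formula $P\varphi$. Modal formulas are built from these with the connectives of $\LD$, \luk\ logic with the operator $\Delta$, where $\Delta1=1$ and $\Delta y=0$ for $y<1$. As usual, $y\ominus z=(y-z)^+$.

\begin{definition}
The logic $FP(\mathsf{L},\LD)$ has the axioms and the finitary rules of $\LD$ for modal formulas, together with
\begin{itemize}
\item[P1.] $P\top$ and $\neg P\bot$;
\item[P2.] $(P(\varphi\vee\psi)\ominus P\varphi)\leftrightarrow(P\psi\ominus P(\varphi\wedge\psi))$;
\item[P3.] $P\varphi\to P\psi$, whenever $\vdash_{\mathsf L}\varphi\to\psi$;
\item[P4.] $\Delta P(\varphi\to\psi)\leftrightarrow\Delta(P\varphi\to P(\varphi\wedge\psi))$.
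\end{itemize}
A {\em finite model} consists of $\T$-evaluations $w_1,\dots,w_n$, possibly in different t-norms, and positive weights $\lambda_1,\dots,\lambda_n$ with sum $1$. It gives $P\varphi$ the value $\sum_i\lambda_iw_i(\varphi)$, and evaluates compound modal formulas in the standard $\LD$-chain.
\end{definition}

The calculus of \cite{FGU} has an infinitary rule, and its completeness refers to maps satisfying the axioms of that paper. For \luk\ events with the t-norm fixed, completeness with respect to measures is due to Flaminio \cite{F21}.

\begin{theorem}[Soundness and completeness]\label{thm:logic}
Let $(\mathsf{L},\T)$ be a standard pair and $\Gamma\cup\{\Phi\}$ a finite set of modal formulas. Then $\Gamma\vdash\Phi$ in $FP(\mathsf{L},\LD)$ iff every finite model that gives value $1$ to all of $\Gamma$ gives value $1$ to $\Phi$.
\end{theorem}
\begin{proof}
Axioms P1--P4 express S1--S3 and (Q), so soundness follows from the first sentence of the proof of Theorem \ref{thm:finite}.

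Suppose that $\Gamma\nvdash\Phi$, and regard the $P\varphi$ as propositional variables. The logic $\LD$ is strongly complete with respect to its chains \cite{H98,Hand}. So some evaluation in such a chain satisfies $\Gamma$ and P1--P4 but not $\Phi$. The chain is an interval $[0,u]$ of a totally ordered abelian group $G$. By P3, the values of the $P\varphi$ define a map $\sigma:A\to[0,u]$ on the free algebra. It satisfies S1--S3 and (Q), with $u$ in place of the real number $1$. The second part of the proof of Proposition \ref{prop:Q} applies unchanged, so $\sigma$ induces a strictly increasing map on a quotient $B$ of $A$. Let $D\subseteq B$ be the finite sublattice generated by $0$, $1$ and the classes of those $\varphi$ for which $P\varphi$ occurs in $\Gamma\cup\{\Phi\}$.

Take an unknown $t(a)$ for each $a\in D$, and one for each modal subformula of $\Gamma\cup\{\Phi\}$, identifying the unknown of $P\varphi$ with that of the class of $\varphi$. Impose the following conditions:
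\begin{itemize}
\item $t(0)=0$, and $t$ is strictly increasing and satisfies S2;
\item each connective is computed in $[0,t(1)]$ by the same case of its piecewise linear definition as in the given evaluation, and the inequality defining that case holds;
\item the members of $\Gamma$ have value $t(1)$, and $\Phi$ has a smaller value.
\end{itemize}
This is a finite system of homogeneous linear equations and weak or strict inequalities with integer coefficients. It has a solution in $G$, hence in $\mathbb{Q}$ by Fourier--Motzkin elimination. Rescale so that $t(1)=1$. Lemma \ref{lem:split} now yields a finite model of $\Gamma$ in which $\Phi$ has value less than $1$.
\end{proof}

\section{Conclusions and future work}

On countable BL-algebras, the expectations of truth values over continuous t-norms are characterized by the axioms of a lattice valuation, the uniform continuity of conjunction and the stability of residuation. The axioms mention neither t-norms nor a functional representation of the algebra. The t-norms are reconstructed from the state.

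Two questions remain open here. The first is whether Theorem \ref{thm:main} has an analogue for MTL. Divisibility is used in Lemmas \ref{lem:chain} and \ref{lem:regular}, and (C) is not sound for left-continuous t-norms. The second is whether (Q) and (Lip) together characterize the books that are exactly, rather than approximately, finite convex combinations of copula evaluations.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection*{Proof of Lemma \ref{lem:chain}}

Let $V$ be the closure of $C$. The product extends continuously to $V$, where it is commutative, associative and monotone, with unit $1$. If $y\leq x$ in $V$, then $y=xz$ for some $z\in V$. Indeed, take $x_k,y_k\in C$ converging to $x,y$, and let $z$ be a limit point of the elements $x_k\to y_k$.

It follows that $ex=\min(e,x)$ for every idempotent $e\in V$. For $x\geq e$ we have $e=e^2\leq ex\leq e$, and for $x=ez\leq e$ we have $ex=e^2z=x$. So $xy=x$ whenever $x\leq e\leq y$ for some idempotent $e$.

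The idempotents of $V$ form a closed set containing $0$ and $1$. Let $(a,b)$ be one of its complementary intervals in $[0,1]$. Then $V\cap[a,b]$ is closed under products and has unit $b$. For $z\in V\cap[a,b)$, the powers $z^n$ decrease to an idempotent, which must be $a$. There are two cases.

{\em Case 1: $b$ is not isolated in $V\cap[a,b]$.} Suppose that $(y,x)\subseteq[a,b]$ is a gap of $V$, that is, a complementary interval of $V$. As $z$ increases to $b$ in $V$, the product $xz\leq x$ tends to $x$. Hence $xz=x$ for some $z\in V\cap[a,b)$. Then $x=\lim xz^n=xa=a$, which is absurd. So $[a,b]\subseteq V$, and the product is already a continuous t-norm on $[a,b]$.

{\em Case 2: $V\cap[a,b)$ has a largest element $c$.} Write $c^0=b$. If $y\in V$ and $y<c^n$, then $y=c^nz$ with $z\in V$ and $z<b$. So $z\leq c$ and $y\leq c^{n+1}$. Thus $V\cap[a,b]$ consists of $a$ and the powers of $c$. Let $\Lambda$ be the least $n$ with $c^n=a$, or $\infty$ if there is none. The powers decrease strictly up to index $\Lambda$. Interpolating the values $\phi(n)=c^n$ linearly gives a decreasing homeomorphism $\phi:[0,\Lambda]\to[a,b]$. Put
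$$
\phi(p)*\phi(q)=\phi(\min(p+q,\Lambda)).
$$
This is a continuous t-norm on $[a,b]$ that extends the product.

Let $*$ be the ordinal sum of these operations. It is a continuous t-norm extending the product of $V$. We must show that it has the correct residuum. Let $g<f$ in $C$, and let $r$ and $r'$ be the values of $f\to g$ in $C$ and in $[0,1]_*$ respectively. Then $g\leq r\leq r'$ and $f*r'=g$. Also $r'\in V$. This is clear unless $f$ and $g$ lie in a common interval of Case 2, where $f=\phi(p)$ and $g=\phi(q)$ with $p,q\in\mathbb{N}\cup\{\infty\}$, and $r'=\phi(q-p)$.

Suppose that $r<r'$. By residuation in $C$, the interval $(r,r']$ contains no point of $C$. So $(r,r')$ is a gap of $V$, and $r'\in V\setminus C$ is not isolated in $V$. Gaps occur only in Case 2, where the upper endpoint of a gap is either isolated in $V$ or equal to $b$. Hence $r'$ is idempotent, and $f*r'=\min(f,r')>g$, a contradiction. Thus $C$ is a subalgebra of $[0,1]_*$.

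Finally, suppose that the product of $C$ is $1$-Lipschitz in each variable. Then so is that of $V$, which settles Case 1. In Case 2 we get $c^{n+1}-c^{n+2}\leq c^n-c^{n+1}$ for all $n\geq0$. So $p\mapsto\phi(\min(p,\Lambda))$ is convex, which makes $*$ $1$-Lipschitz on $[a,b]$. Hence the ordinal sum is a copula. \qed

\subsection*{Proof of Lemma \ref{lem:approx}}

Fix a finite set $E\subseteq A$ and $0<\varepsilon<1$. We compare elements in the chain $C=A/F$, on which $t$ is well defined and monotone.

If $C$ has a coatom, call it $a$. Otherwise, let $\tau=\sup\{t(y)\mid y<1\}$. Choose $b<1$ above all members of $E$ that are less than $1$, with $t(b)>\tau-\varepsilon$. Choose $c$ with $b<c<1$ and put $a=c\vee(c\to b)$. Then $a<1$ and $a^2\geq b$, so $t(a)-t(a^2)<\varepsilon$.

In both cases put $m_k=t(a^k)$, with $m_0=1$. This sequence decreases to $0$, and it is convex by (Lip). In particular,
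\begin{equation}\label{eq:small}
m_k-m_{k+1}<\varepsilon\ \text{ for all }k\geq1,\quad\text{if $C$ has no coatom.}
\end{equation}
Let $\phi:[0,\infty]\to[0,1]$ interpolate the $m_k$ linearly, and choose $N$ with $m_N<\varepsilon$.

By Lemma \ref{lem:order}, some standard evaluation $v$ orders the following elements exactly as $C$ does: $0$, $1$, the members of $E$, the $a^k$ for $k\leq N+1$, and the $a^{k-1}\to a^k$ for $1\leq k\leq N$. Conjugating on each component, we may assume that its t-norm $*$ is an ordinal sum of affine copies of the \luk\ and product t-norms, and so is a copula.

It suffices to find a lattice valuation $\psi$ of $[0,1]_*$ satisfying (Lip), with $|\psi(v(f))-t(f)|\leq2\varepsilon$ on $E$. Indeed, $w=(1-\varepsilon)\psi\circ v+\varepsilon v$ then satisfies (Lip), and $d_w(f,g)=0$ iff $v(f\to g)=1$. So $w\in\W_c(A)$ by Proposition \ref{prop:worlds}, and $|w-t|\leq3\varepsilon$ on $E$.

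Let $\chi$ be the characteristic function of the filter $\{1\}$ of $[0,1]_*$, which satisfies (Lip). If $v(a)$ is idempotent, then so is $a$ in $C$. Hence $t(a)=0$, and $\psi=\chi$ works.

Otherwise $v(a)$ is interior to a component. Let $\ell$ be its additive generator, normalized by $\ell(v(a))=1$, with range $[0,\Lambda]$, where $1<\Lambda\leq\infty$. Extend $\ell$ by $0$ above the component and by $\Lambda$ below it. Then
$$
\ell(y*z)=\min(\ell(y)+\ell(z),\Lambda)\qquad\text{for all }y,z\in[0,1].
$$
The function $p\mapsto\phi(\min(p,\Lambda))$ is convex and nonincreasing. Therefore
$$
\psi=\phi\circ\ell-\phi(\Lambda)+\phi(\Lambda)\chi
$$
is a lattice valuation satisfying (Lip).

We check that $\phi(\Lambda)<\varepsilon$. This is clear if $\Lambda\geq N$. Otherwise let $k=\lceil\Lambda\rceil$, so that $2\leq k\leq N$. By the choice of $v$ we have $a^{k-1}>a^k=a^{k+1}$ in $C$, whence $m_k=0$. If $C$ has no coatom, then $\phi(\Lambda)\leq m_{k-1}<\varepsilon$ by \eqref{eq:small}. If $a$ is the coatom, then $a^{k-1}\to a^k=a$. The same equality holds under $v$, which gives $\Lambda-(k-1)=1$ and $\phi(\Lambda)=m_k=0$.

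It remains to show that $|\phi(\ell(v(f)))-t(f)|<\varepsilon$ for $f\in E$. If $f=1$ in $C$, both numbers equal $1$. If $f\leq a^N$, both lie in $[0,\varepsilon)$. In the remaining case, $a^{k+1}<f\leq a^k$ for some $1\leq k<N$. Then $k<\Lambda$ and $k\leq\ell(v(f))\leq k+1$, so both numbers lie in $[m_{k+1},m_k]$. If $C$ has no coatom, we conclude by \eqref{eq:small}. If $a$ is the coatom, then $f=a^k$, since $f<a^k$ would give $f=a^k(a^k\to f)\leq a^{k+1}$. So both numbers equal $m_k$. \qed

\end{document}
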